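# The Characteristic Time Approximation Can Fail for LRU Caches That Delete Stale Contents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hit-rates of large caches are usually computed with the characteristic time approximation, which replaces the capacity constraint by a deterministic timer. We ask whether this method survives content freshness constraints when requests are independent and identically distributed. It does for the Least Recently Used (LRU) policy, which retains stale copies: for all popularities and freshness specifications, a two-timer formula has popularity-weighted error at most $(1+\ln m)/\sqrt m$ at cache-size $m$. We then study the Modified-LRU (M-LRU) policy, which deletes stale copies, with finitely many content classes whose sizes grow in proportion. Here the approximation is asymptotically exact if each expiring content receives at most $0.48$ requests per lifetime on average. Our main result is that it is false in general. We construct six classes, three of which never expire, for which the evictions oscillate in steady state whenever the cache-size is close to the mean number of fresh copies in an infinite cache. For a small but fixed fraction of the contents, the predicted hit-rate is arbitrarily close to one and the true hit-rate is arbitrarily close to zero.

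## I. Introduction

Many cached objects, such as sensor readings, web pages and query results, may be served only for a limited time after they are fetched. A copy can then be lost in two ways: it becomes stale, or it is evicted to make room. A common design deletes stale copies and uses LRU for evictions [9]. Sizing such a cache requires a way to predict its hit-rates.

The standard method assumes that a large cache evicts an idle content after a nearly constant *characteristic time*. The contents can then be analysed separately, and the constant is found by equating the mean occupancy to the cache-size. Poojary, Moharir and Jagannathan [1] brought this method to caching under freshness constraints. They proposed a heuristic hit-rate formula for LRU and introduced M-LRU. In their simulations, both policies stayed close to the formula.

We show that the two policies can behave very differently. Under LRU, the evictions do not depend on the expiries. Under M-LRU there is a feedback loop: expiries determine when evictions are needed, and each eviction shifts the later expiries of its victim. This loop can synchronize a large cache even though its requests are memoryless.

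### A. Related Work

The approximation is due to Fagin [2] and Che *et al.* [3]. For LRU without expiry it was justified in [2], [4], [5], [6]. Hirade and Osogami [5] use the same scaling with finitely many classes as we do. Jiang *et al.* [6] treat independent stationary request processes and obtain a uniform error $O(\sqrt{\log m/m})$ under regularity conditions. The method has since been applied to many other policies [7], [8].

Berger *et al.* [9] analyse a cache without a capacity constraint in which each content has an idle timer and an age timer. Our prediction formula is the hit-rate of their model. Hasslinger *et al.* [10] study finite caches with time-to-live validation and compare analytical results with simulations. The concentration results in [1] cover equiprobable requests and certain Zipf laws with small caches, and concern LRU only.

In other network models, a unique fixed point is known to be misleading when the mean-field dynamics has a limit cycle [11]. Weakly coupled periodic timers are also known to synchronize [12]. Cache thrashing has been observed when misses feed back into the workload [13]. In our setting the requests are independent of the cache. We know of no earlier example in which the approximation fails for a single LRU-based cache under such requests and this scaling.

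### B. Our Contributions

All results assume independent and identically distributed requests.

1. For LRU, we prove that the two-timer formula has popularity-weighted error at most $(1+\ln m)/\sqrt m$, for all popularities and freshness specifications (Theorem 1). It follows that the formula of [1] is not asymptotically exact.
2. We prove that M-LRU is at least as good as LRU for every content (Theorem 2).
3. For M-LRU with finitely many proportionally growing classes, we prove that the approximation is asymptotically exact if every expiring content has at most $0.48$ expected requests per lifetime (Theorem 3).
4. Our main result is a counterexample in the same scaling (Theorem 4). For cache-sizes near the mean fresh occupancy of an infinite cache, the steady-state eviction age does not concentrate. The hit-rate error on one class is arbitrarily close to one.

The counterexample has extreme parameters, and its error in the overall hit probability is a very small positive constant. It does not show that the approximation is poor for typical workloads.

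### C. Organisation

Sections II and III give the model and the metrics. Sections IV and V state the results for LRU and M-LRU. Section VI contains the proofs, and Section VII concludes.

## II. System Model

### A. Server and Storage Model

A cache stores at most $m$ unit-size copies from a catalogue of $n>m$ contents. Content $i$ has a freshness specification $F(i)\in\{2,3,\dots\}\cup\{\infty\}$. A copy fetched in slot $k$ is fresh up to slot $k+F(i)-1$ and stale afterwards.

### B. Request Arrival Model

Each slot carries one request, which is for content $i$ with probability $p_i>0$, independently of all other slots.

For asymptotic results we fix a *profile*, which is a finite list of classes $(\alpha_j,\lambda_j,f_j)$ with $\alpha_j,\lambda_j\in(0,\infty)$ and $f_j\in(0,\infty]$. At scale $N$, put $S=\sum_j\lfloor\alpha_jN\rfloor\lambda_j$. Class $j$ consists of $\lfloor\alpha_jN\rfloor$ contents with
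$$p_i=\lambda_j/S,\qquad F(i)=1+\lfloor f_jS\rfloor .$$
We place slot $k$ at time $k/S$. A content of class $j$ then has request rate $\lambda_j$ and lifetime $f_j$.

### C. Service Model

A request is a hit if a fresh copy is cached. Otherwise a new copy is fetched and stored. We consider two policies from [1].

- **LRU** keeps the last $m$ distinct contents requested, whether fresh or stale.
- **M-LRU** deletes stale copies at the start of every slot. On a miss with a full cache, it evicts the least recently requested content.

Each policy defines a finite Markov chain. Its stationary law is unique, because long runs of requests for contents $1$ and $2$, followed by one request for each content, lead from every state to the same state. We work with the stationary process on the whole time axis.

## III. System Performance Metrics

Let $h_{\mathcal A}(i)$ be the stationary hit-rate of content $i$ under policy $\mathcal A$. The hit probability is $\sum_ip_ih_{\mathcal A}(i)$. An infinite cache has hit-rates [1]
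$$h^U(i)=\frac{(F(i)-1)p_i}{1+(F(i)-1)p_i},$$
with $h^U(i)=1$ if $F(i)=\infty$. We write $P^U=\sum_ip_ih^U(i)$ for its hit probability and $m^U=\sum_ih^U(i)$ for its mean number of fresh copies.

The *two-timer cache* with idle limit $\ell$ has no capacity constraint. It drops a copy that is stale or has not been requested for $\ell$ slots. By renewal theory its hit-rate is [9]
$$H_i(\ell)=\frac{U}{1+U},\qquad U=\sum_{r\ge1}\mathbb P\big(G_1,\dots,G_r\le\ell,\ \ G_1+\dots+G_r\le F(i)-1\big),$$
where the $G_r$ are independent Geometric$(p_i)$ variables. The function $H_i$ is nondecreasing, and $H_i(\infty)=h^U(i)$.

The characteristic times of LRU and M-LRU are
$$t_c=\min\Big\{\ell:\sum_i\big(1-(1-p_i)^\ell\big)\ge m\Big\},\qquad t_c^M=\min\Big\{\ell:\sum_iH_i(\ell)\ge m\Big\},$$
with $\min\emptyset=\infty$. They differ because stale copies occupy space only under LRU. The *characteristic time approximation* predicts the hit-rates $H_i(t_c)$ and $H_i(t_c^M)$, respectively.

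Under M-LRU, consider the latest eviction up to time $t$. Let $s(t)$ be the time of its victim's last request before that eviction, with $s(t)=-\infty$ if there has been no eviction. Deletions of stale copies do not count as evictions. We call $s$ the *front* and $T(t)=t-s(t)$ the *eviction age*.

The front is nondecreasing and moves only when the cache is full. A content is present at time $t$ exactly when its last fetched copy is fresh and its last request is later than $s(t)$. The approximation treats $T$ as a constant.

## IV. Performance of the Freshness-Agnostic LRU Policy

**Theorem 1.** *For all popularities, freshness specifications and cache-sizes $m<n$,*
$$\sum_ip_i\,\big|h_{LRU}(i)-H_i(t_c)\big|\le\frac{1+\ln m}{\sqrt m}.$$

The proof rests on the fact that one additional eviction causes at most one additional miss, even though it shifts later expiries.

*Remark 1.* The formula in [1] is the minimum of $h^U(i)$ and the approximate LRU hit-rate without expiry. For equiprobable requests with $m=n/2$ and $F(i)=n$, it tends to $1/2$. In this case
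$$U\to1-\tfrac12\int_{\ln2}^1(1+u-\ln2)\,du=0.823\ldots,$$
so by Theorem 1 the true hit-rate tends to $0.451\ldots$

## V. Performance of the Freshness-Aware M-LRU Policy

We first confirm an improvement that was observed by simulation in [1].

**Theorem 2.** *For every system and every content $i$, we have $h_{LRU}(i)\le h_{M\text{-}LRU}(i)\le h^U(i)$.*

If an expiring content is rarely requested within one lifetime, it quickly forgets past evictions. The approximation is then correct.

**Theorem 3.** *Fix a profile in which every class has $f_j=\infty$ or $\lambda_jf_j\le0.48$. For any cache-sizes $m=m(N)$,*
$$\max_i\big|h_{M\text{-}LRU}(i)-H_i(t_c^M)\big|\to0\qquad\text{as }N\to\infty .$$

Our main theorem shows that some hypothesis on the profile is necessary.

**Theorem 4.** *For every $\kappa\in(0,1/2)$ there are a profile with six classes, three of which never expire, and constants $\theta,c,T_0>0$ with the following property. For any cache-sizes with $|m-m^U|\le\theta N$, the stationary M-LRU cache satisfies these statements for all large $N$.*

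*(a) Every content $i$ of the sixth class has*
$$H_i(t_c^M)\ge1-\kappa\qquad\text{and}\qquad h_{M\text{-}LRU}(i)\le\kappa .$$

*(b) The eviction age stays bounded but does not concentrate: $\mathbb P(T(0)\le T_0)\to1$, while $\mathbb P(|T(0)-x|\ge c)\ge c$ for every $x\ge0$.*

*(c) If $m\ge m^U$, the predicted hit probability is $P^U$ and the true hit probability is at most $P^U-c$.*

The theorem includes caches that exceed $m^U$ by a margin linear in $N$. For these the approximation predicts no evictions at all. The proof shows that the evictions instead sustain a periodic component; see (14).

## VI. Proof of Main Results

### A. Proof of Theorems 1 and 2

**Lemma 1.** *Fix finitely many request slots of content $i$, and call some of the gaps between them cut. Suppose the first request misses. Suppose each later request misses exactly when it follows a cut gap or comes at least $F(i)$ slots after the previous miss. Then cutting one more gap increases the number of misses by $0$ or $1$.*

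*Proof.* Partition the requests into consecutive blocks, each containing no cut gap and having its endpoints at most $F(i)-1$ slots apart. The misses start the blocks of the greedy partition. By induction, the $r$th greedy block ends no earlier than the $r$th block of any such partition. So the number of misses is the minimum number of blocks. A new cut cannot lower this minimum, and it can be accommodated by splitting one block. ∎

The initial state affects the count by at most one, so Lemma 1 applies to stationary miss rates.

*Proof of Theorem 1.* Just before a given slot, let $\mathcal L$ be the set of the last $m$ distinct contents requested. Let $\mathcal W$ be the set requested in the last $t_c$ slots. A request for $i$ ends a cut gap under LRU if $i\notin\mathcal L$, and in the two-timer cache if $i\notin\mathcal W$. Lemma 1 gives
$$|h_{LRU}(i)-H_i(t_c)|\le\mathbb P(i\in\mathcal L\triangle\mathcal W).$$

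The two sets are nested, so $|\mathcal L\triangle\mathcal W|=\big||\mathcal W|-m\big|$. We have $m\le\mathbb E|\mathcal W|\le m+1$, and the events $\{i\in\mathcal W\}$ are pairwise negatively correlated. Hence $\mathbb E|\mathcal L\triangle\mathcal W|\le\sqrt{m+2}\le2\sqrt m$. Contents with $p_i\le(\ln m)/(2m)$ therefore contribute at most $(\ln m)/\sqrt m$.

Since $t_c\ge m$, both sets contain every content requested in the last $m$ slots. The remaining contents thus contribute at most $\sum p_ie^{-mp_i}\le1/\sqrt m$. ∎

*Proof of Theorem 2.* M-LRU evicts a content only if $m$ other distinct contents have been requested since its last request. So every gap cut by M-LRU is also cut by LRU. An infinite cache cuts no gaps. Apply Lemma 1. ∎

### B. A Law of Large Numbers That Is Uniform in the Front

From now on, a *front* is any nondecreasing right-continuous function $s:\mathbb R\to[-\infty,\infty)$ with $s(t)\le t$.

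Consider one content with lifetime $f$ and Poisson requests of rate $\lambda$. It is present at time $t$ if its last fetch was at most $f$ ago and its last request is later than $s(t)$. A request that finds it absent causes a fetch. Let $q^s(t)$ be the probability that it is absent at time $t$. For $f<\infty$ this is well defined, because a gap longer than $f$ erases the earlier history. For $f=\infty$ we have $q^s(t)=e^{-\lambda T(t)}$.

**Lemma 2.** *Fix a class $(\alpha,\lambda,f)$ and $\delta>0$. There is $c>0$, depending only on these four numbers, such that the following holds in every profile containing the class, for large $N$ and every slot time $t$. On an event of probability at least $1-e^{-cN}$ determined by the requests for this class, the number of its contents absent from the M-LRU cache is within $\delta N$ of $\alpha Nq^s(t)$, where $s$ is the actual front.*

*Proof.* Divide $[t-W,t]$ into cells of length $\Delta$. The *type* of a front records, for each grid point $u$, the cell containing $\max(s(u),t-W)$. There are finitely many types. By monotonicity, each type gives step functions with
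$$s^-(u)\le\max(s(u-),t-W)\le s^+(u),\qquad\int_{t-W}^t(s^+-s^-)\le2W\Delta .$$

Call the request path of a content on $[t-W,t]$ *ambiguous* for this type in any of these cases:

- It has no two consecutive requests more than $f$ apart. For $f=\infty$, replace this by having no request.
- It has requests $u'<u$ with $s^-(u)\le u'\le s^+(u)$.
- It has a request in the cell recorded at $t$.

An unambiguous path has the same status at $t$ for all fronts of the type. For Poisson requests, the first case has vanishing probability as $W\to\infty$. The other two have total probability at most $2\lambda^2W\Delta+\lambda\Delta$. Choose $W$ and then $\Delta$ so that ambiguity has probability below $\delta/(4\alpha)$.

For each type, count the ambiguous contents and the unambiguous absent contents. As $N\to\infty$, each request path converges in law to a Poisson process. The means of the two counts, divided by $\alpha N$, therefore converge to the corresponding Poisson probabilities.

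Changing one slot changes either count by at most $2$, and neither count distinguishes requests outside the class. So the Doob martingale over the slots has increments at most $2$ and total conditional variance at most $\sigma^2=4\alpha\lambda(W+1)N$. Freedman's inequality [14] bounds the probability of a deviation $x$ by $2\exp(-x^2/(2\sigma^2+4x/3))$. Take $x=\delta N/4$ and a union bound over the types. ∎

Between slots, $q^s$ changes by $O(1/N)$. Hence Lemma 2 extends to all times in a fixed interval by a further union bound.

### C. Proof of Theorem 3

By Lemma 2 there are $W_N\to\infty$ such that, with probability tending to one, class $j$ has $\alpha_jNq_j^s(t)+o(N)$ absent contents throughout $[-W_N,W_N]$. Take any sequence of such outcomes. By symmetry within classes, it suffices to show that the fraction of each class present at time $0$ is within $o(1)$ of its prediction. We may pass to subsequences.

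Arrange that the infimum and supremum of $T$ on $[-W,W]$ converge for every integer $W$. Let $T_-\le T_+$ be their limits in $[0,\infty]$ as $W\to\infty$.

Suppose first that $T_-<\infty$. Since $T$ decreases only at evictions, there are eviction times $t_-$ with $T(t_-)\to T_-$. There are also times $t_+$ with $T(t_+)\to T_+$. By letting $|t_\pm|$ grow slowly, we ensure that $T$ lies in $[T_--o(1),T_++o(1)]$ on growing intervals before $t_-$, $t_+$ and $0$.

Couple the Poisson requests seen backwards from $t_-$ and $t_+$. Let $G_0$ be the idle time and $G_1,G_2,\dots$ the earlier gaps. Put $I_j=[T_-,\min(T_+,f_j))$ and $\Delta_j=\mathbb P(G_0\in I_j)$.

Let $f_j<\infty$ and $x=\lambda_jf_j$, and ignore events of probability $o(1)$. The content is present at $t_+$ and absent at $t_-$ if $G_0\in I_j$ and $G_1>f_j$. This has probability $e^{-x}\Delta_j$. The opposite disagreement requires $G_0\le f_j$, and also some $G_l\in I_j$ with $l\ge1$ before the first gap longer than $f_j$. This has probability at most $(1-e^{-x})e^x\Delta_j$. Thus
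$$q_j^s(t_-)-q_j^s(t_+)\ge(1+e^{-x}-e^x)\Delta_j-o(1).$$
The coefficient is positive for $x\le0.48$. For $f_j=\infty$ the same bound holds with coefficient $1$.

The cache is full at $t_-$, so $\sum_j\alpha_j(q_j^s(t_-)-q_j^s(t_+))\le o(1)$. Hence every $\Delta_j$ is zero. The same coupling now shows that, at times $0$ and $t_-$, the fraction of each class present is $H_i(\lfloor T_-S\rfloor)+o(1)$. In particular, $\sum_iH_i(\lfloor T_-S\rfloor)=m+o(N)$.

If $T_-=\infty$, the fractions present at time $0$ are $H_i(\infty)+o(1)$, and $m^U\le m+o(N)$.

Finally, Lemma 1 gives $H_i(\ell)-H_i(\ell-1)\le p_i$, so $\sum_iH_i(t_c^M)=\min(m,m^U)+O(1)$. In both cases the differences $H_i(\lfloor T_-S\rfloor)-H_i(t_c^M)$ have a common sign and sum to $o(N)$. They are constant on classes, so each tends to zero. ∎

### D. Proof of Theorem 4

**Proof Outline:**

1. We construct two classes whose response to evictions is a slowly decaying periodic signal (Lemma 3).
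2. We find a Lyapunov function for a limiting system that forces a small oscillation to grow (Lemma 4).
3. We deduce that an established oscillation survives small noise, and that an arbitrarily weak periodic push establishes one (Lemma 5).
4. We show that such a push is exponentially more likely than noise strong enough to stop the oscillation. Comparing entry and exit costs in this way is an idea from Freidlin–Wentzell theory [15].

#### 1) The construction

The free parameters are a large integer $J$ and large numbers $\lambda$ and $R$. They are fixed in that order, before $N\to\infty$. Put
$$\rho=0.51,\quad v=J^3,\quad\delta=J^{-2},\quad\varepsilon=\frac1{4\pi\lambda^2},\quad T_0=4+\frac8\varepsilon,\quad\theta=\frac{\kappa\delta}2 .$$

| Class | Size $\alpha_j$ | Rate $\lambda_j$ | Lifetime $f_j$ |
|---|---|---|---|
| 1 | $4\pi^2\rho\,\varepsilon e^{\pi\lambda}$ | $\lambda$ | $2\pi-1/\lambda$ |
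| 2 | $4\pi J^2v\,\varepsilon e^{\pi\lambda}/(2J-1)$ | $\lambda$ | $2\pi J/(1-v\varepsilon)-1/\lambda$ |
| 3 | $e^{\pi\lambda^3}$ | $\lambda^3$ | $\infty$ |
| 4 | $50R^2/\delta$ | $\delta/(50R)$ | $1$ |
| 5 | $\delta$ | $R/\delta$ | $\infty$ |
| 6 | $\delta$ | $\kappa/(2T_0)$ | $\infty$ |

Informally, class 1 is the class that synchronizes. Class 2 is slightly out of tune with it and shifts the evictions to a phase at which they reinforce the synchronization. Class 3 keeps $T$ above approximately $\pi$. Classes 4 and 5 each have total rate $R$ and supply the dominant noise. Class 6 is flushed by the oscillation.

Below, $\mathrm i=\sqrt{-1}$. We call $\tau=\varepsilon t$ the *slow time*, and a dot denotes $d/d\tau$. We regard functions of $t$ also as functions of $\tau$.

For $k\in\{1,2,\dots\}$ and $\omega\in\{1/J,2/J,\dots\}$, define
$$B_k=\int_0^\pi(1-e^{-\mathrm ikr})\,dr=\begin{cases}\pi+2\mathrm i/k,&k\text{ odd},\\ \pi,&k\text{ even},\end{cases}$$
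$$b_\omega=\frac1{(2J-1)\pi}\int_0^{(2J-1)\pi}(1-e^{-\mathrm i\omega r})\,dr=1+\frac1{(2J-1)\pi}\int_0^\pi e^{\mathrm i\omega r}dr .$$
Given a measurable $y:\mathbb R\to[0,1]$, let $A_k$ and $C_\omega$ be the bounded solutions on $\mathbb R$ of
$$\dot A_k=-k^2A_k+\rho B_k\,ye^{-\mathrm ikt},\qquad\dot C_\omega=-\Big(\frac{\omega^2}J+\mathrm iv\omega\Big)C_\omega+vb_\omega\,ye^{-\mathrm i\omega t}.\tag{1}$$
They depend only on the past of $y$, and
$$|A_k|\le1.9/k^2,\qquad|C_\omega|\le2vJ/\omega^2.\tag{2}$$
Set $Z_1=2\operatorname{Re}\sum_kA_ke^{\mathrm ikt}$ and $Z_2=2\operatorname{Re}\sum_\omega C_\omega e^{\mathrm i\omega t}$. For fixed $J$, these are bounded and equicontinuous in $t$, uniformly in $y$ and in large $\lambda$.

For a front we always take
$$\hat y=e^{-\lambda(T-\pi)},\qquad y=\min(1,\hat y).$$

#### 2) The response of classes 1 and 2

**Lemma 3.** *Fix $J$, and let $q_j^0=1/(1+\lambda f_j)$. As $\lambda\to\infty$,*
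$$\alpha_j\big(q_j^s(t)-q_j^0\big)-Z_j(t)\to0,\qquad j=1,2,$$
*uniformly in $t$ and over all fronts with $T\ge\pi-4/\lambda^2$ everywhere.*

*Proof.* Drop the index $j$. Let $(D_0,v_0)$ be $(2\pi,0)$ for class 1 and $(2\pi J,v)$ for class 2. Then $D:=f+1/\lambda=D_0/(1-v_0\varepsilon)$ and $\lambda q^0=1/D$. Constants in this proof may depend on $J$.

*Dynamics without evictions.* Consider a content that is absent at time $0$ and never evicted. Its fetch intensity, which is $\lambda$ times its probability of being absent, is
$$\psi(u)=\lambda\sum_{0\le l\le u/f}e^{-\lambda(u-lf)}\frac{(\lambda(u-lf))^l}{l!}.$$
For nonzero $\omega\in(2\pi/D_0)\mathbb Z$, put
$$\phi_\omega(u)=\exp\big(\mathrm i\omega u-\varepsilon u(2\pi\omega^2/D_0+\mathrm iv_0\omega)\big).$$
Both functions are taken to be zero for $u<0$. The norms $\varepsilon\|\phi_\omega\|_1=D_0/(2\pi\omega^2)$ are summable. We claim that
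$$\varepsilon\int_0^\infty\Big|\psi-\frac1D-\frac1{D_0}\sum_{\omega\ne0}\phi_\omega\Big|\,du\to0.\tag{3}$$

First let $\varepsilon u$ range over a compact subset of $(0,\infty)$. By Stirling's formula, the $l$th term of $\psi$ is at most $Ce^{-|u-lD|/C}$. For bounded $|u-lD|$, it equals, up to a uniform $o(1)$, the centred Gaussian density of variance $4\pi\varepsilon u/D$ evaluated at $u-lD$. Poisson summation then shows that the integrand in (3) tends to zero uniformly on this range.

The range $\varepsilon u\le x$ contributes at most $C(\varepsilon+x+\sum_\omega\min(x,\omega^{-2}))$, since fetches are at least $f$ apart. This is small for small $x$.

For the tail, describe the content as absent or by the age of its copy. From any state it becomes absent within time $f$. By the Gaussian estimate, its age at time $1/\varepsilon$ has a density on $[0,f]$ bounded below by a positive constant. Doeblin's coupling gives $\int_{u-f}^u|\psi-1/D|\le Ce^{-\varepsilon u/C}$. So the range of large $\varepsilon u$ also contributes little, and (3) follows.

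Write $\psi_r(u)=\psi(u)-\psi(u-r)$. Applying (3), and then dominated convergence in $\omega$, gives
$$\varepsilon\Big\|\psi_r-\frac1{D_0}\sum_{\omega\ne0}(1-e^{-\mathrm i\omega r})\phi_\omega\Big\|_1\to0\tag{4}$$
uniformly for $0\le r\le2D_0$. In particular, $\varepsilon\|\psi_r\|_1=O(1)$. Since $f\to D_0$, we also get $\varepsilon\|\psi_f\|_1\to0$.

*The effect of evictions.* Let $\beta(u,t)$ be the probability that a copy fetched at $u\in[t-f,t]$ is evicted by time $t$. Decomposing by the last fetch gives
$$1-q^s(t)=\lambda\int_{t-f}^tq^s(u)\big(1-\beta(u,t)\big)\,du.$$
Hence $x=q^s-q^0$ satisfies
$$x(t)+\lambda\int_{t-f}^tx(u)\,du=w(t),\qquad w(t):=\lambda\int_{t-f}^tq^s(u)\beta(u,t)\,du .$$
Differentiating the identity $\psi/\lambda+\mathbf 1_{[0,f]}*\psi=\mathbf 1_{[0,\infty)}$ identifies the inverse of the operator on the left:
$$x=w-\psi_f*w.\tag{5}$$

Given a request at $u$, the expected number of idle periods that start at or after $u$ and are overtaken by the front by time $t$ is
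$$\bar\beta(u,t)=\lambda\int_u^te^{-\lambda T(u')}\mathbf 1\{s(u')\ge u\}\,du'+e^{-\lambda T(t)}\mathbf 1\{s(t)\ge u\}.$$
This is $O(\lambda e^{-\pi\lambda})$. Restarting at the end of the first such period gives $\beta\le\bar\beta\le\beta(1+\sup\bar\beta)$. Also, (5) gives $x=O(\lambda^4e^{-\pi\lambda})$. We may therefore replace $q^s\beta$ by $q^0\bar\beta$ in $w$, at a cost of $O(\lambda^6e^{-2\pi\lambda})$. With $L(t)=(f-T(t))^+$, this yields
$$De^{\pi\lambda}w(t)=\lambda\int_0^\infty\hat y(t-u)\big(L(t-u)-u\big)^+du+\hat y(t)L(t)+o(1).$$
The last two terms are bounded, so they contribute $o(1/\varepsilon)$ after applying (5). The operator in (5) maps $\lambda(L-u)^+\mathbf 1\{u\ge0\}$ to $\int_0^L\psi_r(u)\,dr$. Therefore
$$\varepsilon De^{\pi\lambda}x(t)=\varepsilon\int_0^\infty\hat y(t-u)\int_0^{L(t-u)}\psi_r(u)\,dr\,du+o(1).$$

Where $T\le\pi+\lambda^{-1/2}$, we have $|L-(D_0-\pi)|\le2\lambda^{-1/2}$. Elsewhere $\hat y\le e^{-\sqrt\lambda}$. Everywhere $\hat y-y=O(1/\lambda)$. Since $\varepsilon\|\psi_r\|_1=O(1)$, replacing $L$ by $D_0-\pi$ and $\hat y$ by $y$ costs $o(1)$. By (4),
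$$\varepsilon D_0^2e^{\pi\lambda}x=\sum_{\omega\ne0}\Big(\int_0^{D_0-\pi}(1-e^{-\mathrm i\omega r})\,dr\Big)\,\varepsilon\,\phi_\omega*y+o(1).$$
Inserting the class sizes and comparing with (1) proves the lemma. ∎

#### 3) A Lyapunov function

Define
$$\Phi(x)=0.8\big(0.17^2-((0.17-x)^+)^2\big),\qquad Y=\sum_{k\ge2}|A_k|^2,\qquad V=\Phi(|A_1|)-Y.$$
On $[0,0.17]$ we have $\Phi'(x)=0.4(0.68-4x)\le0.272$.

**Lemma 4.** *On an interval of slow time, let $A_k$ be absolutely continuous with $|A_k|\le2/k^2$, and let $|c_k|\le1$. Suppose that, almost everywhere and for all $k$,*
$$\dot A_k=-k^2A_k+\rho B_kc_k,\qquad\Big|A_k+\frac{c_k}{\mathrm ik}\Big|\le2Q,\quad\text{where }Q=-2\sum_l\operatorname{Re}(\bar A_lc_l).\tag{6}$$
*Suppose also that*
$$Y\le0.021,\qquad\sum_{k\ge3\text{ odd}}|A_k|\le0.122.\tag{7}$$
*Then, almost everywhere on $\{V\le0.002\}$, we have $|A_1|\le0.158$ and $\dot V\ge|V|/1000$.*

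*Proof.* Put $x=|A_1|$ and write $c_k=\mathrm ik(z_k-A_k)$, so that $|z_k|\le2Q$. Since $\operatorname{Re}(-1-\mathrm i\rho B_1)=2\rho-1=0.02$,
$$\dot x\ge0.02x-2\rho|B_1|Q .$$
Next,
$$2\sum_{k\ge2}\operatorname{Re}(\bar A_kc_k)=-Q-2\operatorname{Re}(\mathrm i\bar A_1z_1)\le-Q(1-4x).$$
For odd $k\ge3$, the imaginary part of $B_k$ contributes $4\rho(|A_k|^2-\operatorname{Re}\bar A_kz_k)$ to $\dot Y$. Using (7), we obtain
$$\dot Y\le-8Y-\rho\pi Q(1-4x)+8\rho Q\cdot0.122\le-8Y-\rho\pi Q(0.68-4x).$$

If $V\le0.002$, then $\Phi(x)\le0.023$. Hence $x\le0.158$ and $\Phi'(x)\ge0.019$. As $0.8|B_1|=0.8\sqrt{\pi^2+4}<\pi$, the terms of $\dot V$ containing $Q$ have a nonnegative sum. Thus
$$\dot V\ge0.00038x+8Y\ge\frac{0.272x+Y}{1000}\ge\frac{|V|}{1000}.\qquad∎$$

#### 4) Persistence and creation of the oscillation

A *push* is a complex number $\zeta$ with $|\zeta|\le0.005$. Given $y$ and $\zeta$, put
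$$g(t)=2\operatorname{Re}\big(\zeta e^{(\mathrm i-\varepsilon)t}\big)\mathbf 1\{t\ge0\},\qquad Z=Z_1+Z_2+g,$$
$$\Gamma=yZ^++(1-y)Z^-=yZ+Z^-.$$
Say that the *defect is at most $\eta$ up to $\tau_1$* if $\int_l^{l+1}\Gamma\,d\tau\le\eta$ for every integer $l$ with $-2J^{10}\le l<\tau_1$. In the next lemma, $V$ is computed from the solutions of (1), and all intervals are in slow time.

**Lemma 5.** *There are a constant $\eta\in(0,1/4)$ and a function $\lambda_0(J)$ with the following properties.*

*(a) Let $J$ be large and $\lambda\ge\lambda_0(J)$. If $\zeta=0$, the defect is at most $\eta$ up to $2$, and $V(0)\ge0.001$, then $V\ge0.001$ on $[1,2]$.*

*(b) Fix $a\in(0,0.005]$ and put $\tau_a=\lceil1000\ln(1/a)\rceil$. Let $J$ be large depending on $a$, and let $\lambda\ge\lambda_0(J)$. Suppose that $|\zeta|=a$, that $|A_1(0)+\zeta|=|A_1(0)|+a$, and that the defect is at most $1/J$ up to $\tau_a+1$. Then $V\ge0.001$ on $[\tau_a,\tau_a+1]$.*

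*Proof.* Put $\tilde A_1=A_1+\zeta e^{-\tau}\mathbf 1\{\tau\ge0\}$ and $\tilde A_k=A_k$ for $k\ge2$. These satisfy (1) on each side of $\tau=0$.

*Averaging.* Let $M(\tau)$ be the mean of $|2\operatorname{Re}\sum_\omega C_\omega(\tau)e^{\mathrm i\omega u}|$ over $u\in[0,2\pi J]$. Then $|C_\omega|\le M$. Put
$$\tilde Z=2\operatorname{Re}\sum_\omega(\bar b_\omega-1)C_\omega e^{\mathrm i\omega t}.$$
With the coefficients frozen, $Z_2$ has mean zero, and $\tilde Z$ is $1/(2J-1)$ times an average of translates of $Z_2$.

By (1) and (2), the coefficient sequences change by $o(1)$ in $\ell^1$ during one period as $\lambda\to\infty$. So we can choose $\lambda_0(J)\ge J$ such that each of the following holds up to an error $1/J$, for every $y$ and $\zeta$, every $k\le J$, and every interval $I$ of length at most $J^{10}$:
$$\int_IZ=0,\quad\int_IZe^{-\mathrm ikt}=\int_I(\tilde A_k+C_k),\quad\int_IZ_2^-=\frac12\int_IM,\quad\int_I|\tilde Z|\le\frac1{2J-1}\int_IM.\tag{8}$$
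All integrals in this proof are with respect to $\tau$.

If (a) or (b) fails, there is a sequence of counterexamples with $J\to\infty$, $\lambda\ge\lambda_0(J)$ and defects $\eta_J\to0$. Pass to a subsequence on which $\zeta$ converges, every $A_k$ converges locally uniformly, and $ye^{-\mathrm ikt}$ has a weak-$*$ limit $c_k$. By (2), $V$ also converges locally uniformly. We show that the limits of the $\tilde A_k$ satisfy (6) and (7).

*Verification of (7).* Since $y\cos(kt+\varphi)\le(\cos(kt+\varphi))^+$, we have $|c_k|\le1/\pi$. Since $|y-\frac12|\le\frac12$, Bessel's inequality gives $\sum_{k\ge1}|c_k|^2\le1/8$. Also $|B_k|\le|B_3|$ for $k\ge2$. Solving the limiting equations from $-\infty$ gives
$$Y\le\frac{\rho^2|B_3|^2}{128}<0.021,\qquad\sum_{k\ge3\text{ odd}}|A_k|\le\frac{\rho|B_3|}\pi\Big(\frac{\pi^2}8-1\Big)<0.122 .$$

*An energy bound for class 2.* Before passing to the limit, put
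$$\mathcal E=\frac1v\sum_\omega|C_\omega|^2,\qquad\mathcal D=\frac2{vJ}\sum_\omega\omega^2|C_\omega|^2.$$
By (1),
$$\dot{\mathcal E}=-\mathcal D+y(Z_2+\tilde Z).\tag{9}$$
Since $|Z_1+g|\le7$, we have $yZ_2\le\Gamma-Z_2^-+14$. Let $I=[\tau',\tau'']$ have length at most $J^{10}$ and lie in the range of the defect bound. Then (8) and (9) give
$$\mathcal E(\tau'')-\mathcal E(\tau')+\int_I\Big(\mathcal D+\frac M4\Big)\le(14+\eta_J)|I|+2\eta_J+\frac2J.\tag{10}$$

Splitting the sum at $\omega=J$ gives $J\mathcal E\le M^2+\mathcal D$. Hence $\mathcal E>4000/J$ implies $\mathcal D+M/4\ge15$. By (2), $\mathcal E\le5J^9$ always. So for large $J$, (10) prevents $\mathcal E$ from exceeding $4000/J$ throughout an interval of length $J^{10}$. Applying (10) from the last time at which $\mathcal E\le4000/J$, we find that $\mathcal E\le4002/J+2\eta_J$ from time $-J^{10}$ to the end of the range.

*Verification of (6).* Fix a bounded interval $I$ in this range. We have shown that $\mathcal E\to0$ uniformly on $I$, and (10) gives $\int_IM=O(1)$. By (8) and (9), $\liminf\int_IyZ_2\ge0$. Dividing the equation for $C_k$ by $v$ and integrating gives $\int_IC_k\to\int_Ic_k/(\mathrm ik)$. Also $\int_Iy(Z_1+g)\to-\int_IQ$, where $Q$ is formed from the limits of the $\tilde A_k$. Using (8) and $Z^-=\Gamma-yZ$, we obtain for these limits
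$$\Big|\int_I\Big(\tilde A_k+\frac{c_k}{\mathrm ik}\Big)\Big|\le\limsup\int_I|Z|=\limsup\,2\int_IZ^-\le2\int_IQ .$$
Since $I$ is arbitrary, (6) holds almost everywhere. Lemma 4 therefore applies to the limit on each side of $\tau=0$.

*Conclusion.* In case (a), the limit has $V\ge0.001e^{0.001}$ on $[1,2]$. This contradicts uniform convergence of the counterexamples.

In case (b), the limit has $V(0)\ge0$. Otherwise Lemma 4 would make $V$ unbounded as $\tau\to-\infty$. Let $\tilde V$ be computed from the $\tilde A_k$. The function $\Phi$ is nondecreasing, and $\Phi'\ge0.01$ on $[0,0.163]$, so $\tilde V(0)\ge a/100$. Lemma 4 gives $\tilde V\ge0.002$ on $[\tau_a,\tau_a+1]$. On that interval $|V-\tilde V|\le0.272ae^{-\tau_a}<0.0005$, which is again a contradiction. ∎

#### 5) The cache has small defect

Take $\eta$ from Lemma 5 and put $a=\eta/50$. Let $X(t)$ be the number of class 4 requests in $[t-1,t]$. For a push $\zeta$, define
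$$\xi(t)=\frac{X(t)}N-R+g(t),\qquad\xi^*(t)=\sup_{[t-1,t]}|\xi| .$$
We work on the slow-time window $[-K,\tau_a+2]$, where the integer $K$ is large depending on $J$ and $\lambda$.

Let $\mathcal G$ be the event that two conditions hold throughout this window:

- Classes 1, 2 and 3 satisfy the conclusion of Lemma 2 with tolerance $\delta$.
- At most $\delta N$ class 4 requests in $[t-1,t]$ repeat a request made at most one time unit earlier.

Given the past, a slot is such a repeat with probability at most $2\lambda_4$, even if the class 4 popularities are doubled. The number of repeats is thus dominated by a binomial variable of mean at most $\delta N/7$, provided $R$ is large enough that $S\le3RN$. A Chernoff bound and Lemma 2 give
$$\mathbb P(\mathcal G^c)\le e^{-c_0N}\quad\text{for large }N,\qquad\text{with }c_0>0\text{ independent of }R.\tag{11}$$

**Claim.** *Let $\lambda$ be large depending on $J$, let $N$ be large, and let $x\le1$. Suppose that $\mathcal G$ holds and that $\int_l^{l+1}\xi^*d\tau\le x$ on each integer interval of the window. Then the defect is at most $2x+O(\delta)$ up to $\tau_a+1$.*

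Here and below, the constant in $O(\delta)$ is absolute.

*Proof.* Let $X'(t)\le X(t)+1$ be the number of cached class 4 copies. Since $|m-m^U|\le\delta N$, the free space in the cache, divided by $N$, equals
$$\sum_{j=1,2}\alpha_j(q_j^s-q_j^0)+\hat y^{\lambda^2}+R-\frac{X'}N+O(\delta).\tag{12}$$
The term $\hat y^{\lambda^2}$ is $\alpha_3q_3^s$. Classes 5 and 6 are absorbed in $O(\delta)$.

The hypothesis on $\xi^*$ gives $|\xi|\le2/\varepsilon$ up to slow time $\tau_a+1$. At an eviction (12) vanishes, so
$$\hat y^{\lambda^2}\le\alpha_1+\alpha_2+2/\varepsilon+1\le e^{4\lambda}.$$
Between evictions $T$ increases at unit rate. Hence $T\ge\pi-4/\lambda^2$ after the first $\pi$ time units of the window. In particular, no class 4 copy is evicted, so $X'=X+O(\delta N)$.

Replace $s(u)$ by $\min(s(u),u-\pi+4/\lambda^2)$. This leaves $y$ unchanged and, up to slow time $\tau_a+1$, alters $s$ only in the distant past. A gap longer than $f_j$ erases the effect of that past. For large $K$, the replacement therefore changes $\alpha_jq_j^s$, $j=1,2$, by at most $\delta$ on the slow interval $[-2J^{10}-1,\tau_a+1]$. By Lemma 3, on this interval (12) equals
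$$Z+\hat y^{\lambda^2}-\xi+O(\delta).\tag{13}$$

The free space is nonnegative, and $(1-y)\hat y^{\lambda^2}\le\lambda^{-2}$. Hence $(1-y)Z^-\le\xi^*+O(\delta)$.

It remains to bound $yZ^+$. If there is no eviction in $(t-\lambda^{-1/2},t]$, then $y(t)\le2e^{-\sqrt\lambda}$, so $yZ^+\le\delta$. Otherwise (13) vanishes at a time $t'$ in that interval, so $Z(t')\le\xi^*(t)+O(\delta)$. Equicontinuity gives the same bound for $Z(t)$, unless $t'<0\le t$. This exception has slow length at most $\varepsilon$, and $Z$ is bounded independently of $\lambda$. Integrating the two bounds proves the claim. ∎

#### 6) The steady state oscillates

Choose a slot time $t_1$ with $\varepsilon t_1\in[\tau_a,\tau_a+1]$. Let $V_0$ and $V_1$ be the values of $V$ at times $0$ and $t_1$, and put
$$\mathcal B=\{V_0<0.001\le V_1\}.$$
A time shift only rotates the phases of the $A_k$, so $V$ is stationary along the slots. Therefore
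$$\mathbb P(\mathcal B)=\mathbb P(V_1<0.001\le V_0).$$

*Stopping the oscillation is unlikely.* Take $\zeta=0$. The variable $\int_l^{l+1}\xi^*d\tau$ has mean $o(1)$ as $N\to\infty$. It depends on at most $n'=4RN/\varepsilon$ independent slots, and changing one slot changes it by at most $b=2\varepsilon/N$. By McDiarmid's inequality [16], it exceeds its mean by $x=\eta/5$ with probability at most
$$\exp\Big(-\frac{2x^2}{n'b^2}\Big)=\exp\Big(-\frac{\eta^2N}{200R\varepsilon}\Big).$$
Outside these events and $\mathcal G^c$, the claim bounds the defect by $\eta/2+O(\delta)\le\eta$. Repeated use of Lemma 5(a) then shows that $V_0\ge0.001$ implies $V_1\ge0.001$. Choose $R$ so large that $\eta^2/(200R\varepsilon)<c_0$. By (11),
$$\mathbb P(\mathcal B)=O\big(e^{-\eta^2N/(200R\varepsilon)}\big).$$

*Starting the oscillation is more likely.* Now let $\zeta$ have modulus $a$ and the same argument as $A_1(0)$, chosen arbitrarily if $A_1(0)=0$. It is determined by the past at time $0$. Put
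$$\gamma(t)=2\operatorname{Re}\frac{\zeta(\mathrm i-\varepsilon)e^{(\mathrm i-\varepsilon)t}}{1-e^{-(\mathrm i-\varepsilon)}} .$$
Then $\int_{t-1}^t\gamma(u)\,du=g(t)$ for $t\ge1$, and $|\gamma(t)|\le2.1ae^{-\varepsilon t}$.

Define a law $\tilde{\mathbb P}$ that agrees with $\mathbb P$ up to time $0$. In each later slot of the window, it moves probability $\gamma(t)N/S$ from class 4 to class 5, uniformly within each class. The chi-square divergence in that slot is $(2+o(1))\gamma(t)^2N/(RS)$. Multiplying over the slots gives, for large $N$,
$$\mathbb E\big[(d\tilde{\mathbb P}/d\mathbb P)^2\big]\le e^{5a^2N/(R\varepsilon)}=e^{\eta^2N/(500R\varepsilon)}.$$
By the Cauchy–Schwarz inequality, $\tilde{\mathbb P}(\mathcal B)\to0$.

The requests for classes 1, 2 and 3 have the same law under $\tilde{\mathbb P}$ as under $\mathbb P$, and the bound on repeats still applies. So $\tilde{\mathbb P}(\mathcal G)\to1$. By the law of large numbers, under $\tilde{\mathbb P}$ the process $\xi$ tends to zero in probability, uniformly on the window outside $0\le t\le1$. On that interval it is at most $1$ in absolute value with probability tending to one.

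The claim therefore applies with $x=\delta$ and gives defect $O(\delta)\le1/J$. By Lemma 5(b), $\tilde{\mathbb P}(V_1\ge0.001)\to1$. Consequently
$$\mathbb P(V_0<0.001)=\tilde{\mathbb P}(V_0<0.001)\le\tilde{\mathbb P}(\mathcal B)+\tilde{\mathbb P}(V_1<0.001)\to0 .$$
Since $V\le0.272|A_1|$ and $\rho|B_1|<1.9$, we have shown that in steady state
$$\mathbb P\Big(\Big|\,\varepsilon\int_0^\infty e^{(\mathrm i-\varepsilon)u}\,y(-u)\,du\,\Big|\ge0.001\Big)\to1,\tag{14}$$
where the argument of $y$ is ordinary time.

#### 7) Completion of the proof

If $T(0)>T_0$, then $T\ge4$ on $[-8/\varepsilon,0]$. The modulus in (14) is then at most $e^{-\lambda(4-\pi)}+e^{-8}<0.001$. Hence $\mathbb P(T(0)\le T_0)\to1$.

A constant function $y_0\in[0,1]$ contributes at most $\varepsilon$ to the modulus in (14). By stationarity, $\mathbb E|y(0)-y_0|\ge0.0005$ for large $N$, uniformly in $y_0$. Since $y$ is a $\lambda$-Lipschitz function of $T$ with values in $[0,1]$, we get $\mathbb P(|T(0)-x|\ge c)\ge0.0005-\lambda c$ for every $x\ge0$. This proves (b) for small $c$.

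A class 6 content is cached at time $0$ only if it was requested after $s(0)$. Its hit-rate is therefore at most $\lambda_6T_0+o(1)=\kappa/2+o(1)$. On the other hand, the definition of $t_c^M$ gives
$$\sum_i\big(h^U(i)-H_i(t_c^M)\big)\le(m^U-m)^+\le\theta N,$$
and every term is nonnegative. Class 6 has $\lfloor\delta N\rfloor$ contents, each with $h^U(i)=1$. Their predicted hit-rate is thus at least $1-\kappa/2-o(1)$. This proves (a).

If $m\ge m^U$, the same inequality shows that the predicted hit probability is $P^U$. Class 6 receives a share of the requests that is bounded away from zero. By Theorem 2, no other content exceeds $h^U(i)$. Hence (a) implies (c). ∎

## VII. Concluding Remarks

Under independent and identically distributed requests, freshness constraints do not invalidate the characteristic time approximation for LRU, provided the two timers are combined correctly. Deleting stale copies never lowers a hit-rate, but it couples evictions to expiries. We showed that this coupling can sustain an oscillation in arbitrarily large caches, so that the approximation fails in steady state. A general validity theorem for M-LRU therefore needs a hypothesis on the workload, and Theorem 3 provides one.

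Our construction uses several carefully tuned lifetimes and very unequal class sizes. We have not determined whether the approximation can fail when all contents share one freshness specification, or for Zipf popularities with the freshness specifications simulated in [1].

## References

[1] P. Poojary, S. Moharir and K. Jagannathan, "Caching under content freshness constraints," arXiv:1712.10041, 2017.

[2] R. Fagin, "Asymptotic miss ratios over independent references," *J. Comput. Syst. Sci.*, vol. 14, 1977.

[3] H. Che, Y. Tung and Z. Wang, "Hierarchical web caching systems: modeling, design and experimental results," *IEEE J. Sel. Areas Commun.*, vol. 20, 2002.

[4] C. Fricker, P. Robert and J. Roberts, "A versatile and accurate approximation for LRU cache performance," arXiv:1202.3974, 2012.

[5] R. Hirade and T. Osogami, "Analysis of page replacement policies in the fluid limit," *Oper. Res.*, vol. 58, 2010.

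[6] B. Jiang, P. Nain and D. Towsley, "On the convergence of the TTL approximation for an LRU cache under independent stationary request processes," arXiv:1707.06204, 2017.

[7] M. Garetto, E. Leonardi and V. Martina, "A unified approach to the performance analysis of caching systems," *ACM Trans. Model. Perform. Eval. Comput. Syst.*, vol. 1, 2016.

[8] Y. Wang, P. Desnoyers and B. Van Houdt, "TTL approximations for a family of CLOCK-like cache replacement policies," arXiv:2611.24549, 2026.

[9] D. S. Berger, P. Gland, S. Singla and F. Ciucu, "Exact analysis of TTL cache networks: the case of caching policies driven by stopping times," arXiv:1402.5987, 2014.

[10] G. Hasslinger, K. Ntougias, F. Hasslinger and O. Hohlfeld, "Performance analysis of basic web caching strategies (LFU, LRU, FIFO, etc.) with time-to-live data validation," *Proc. WueWoWAS*, 2023.

[11] M. Benaïm and J.-Y. Le Boudec, "A class of mean field interaction models for computer and communication systems," *Perform. Eval.*, vol. 65, 2008.

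[12] S. Floyd and V. Jacobson, "The synchronization of periodic routing messages," *IEEE/ACM Trans. Netw.*, vol. 2, 1994.

[13] C. Lu, B. Zhou, Y. Lin and D. Ustiugov, "When cache pressure becomes a trap: metastability in agent serving," arXiv:2611.02543, 2026.

[14] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.

[15] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, 1989.
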